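# The Capacity of Multi-User Non-Linearly Separable Distributed Computing with Fixed Exponent Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless, single-shot distributed computing of real polynomials with linear encoding and decoding. Each of $K$ users requests a polynomial in $L$ basis subfunctions. Each of $N$ servers reaches at most $\Delta$ users, computes at most $\Gamma$ subfunctions, and takes the powers of each from one of a fixed family of exponent windows. Khalesi, Tanha, Malak and Elia gave an achievable rate $K/N$ for this problem and left the converse open.

We determine the optimal rate as $K\to\infty$ with the other parameters fixed, assuming that each positive exponent lies in exactly one window. Worst-case demands need $\tau K+o(K)$ servers, and almost all demands need $\tau K+O(1)$, where $\tau$ is the value of an explicit linear program. We evaluate $\tau$ in closed form for their homogeneous setting. Whenever $\Delta\ge2$ and two tiles of computable monomials overlap, the optimal rate strictly exceeds that of every scheme that assigns each monomial to a single tile.

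## I. Introduction

When several users request polynomials in common data, a server with limited resources can evaluate only some of the monomials and reach only some of the users. Khalesi, Tanha, Malak and Elia [1] formulated the resulting allocation problem as a sparse tensor factorization. Suppose that all exponents are below $P$ and are divided into windows of length $\Lambda$. Their main theorem states that, for $\Delta\mid K$ and $\Lambda\mid P$, lossless recovery is possible with

$$
N\le \frac K\Delta\binom L\Gamma\min(\Delta,\Lambda^\Gamma)\Big(\frac P\Lambda\Big)^\Gamma
=K\,\frac{\binom L\Gamma P^\Gamma}{\max(\Delta,\Lambda^\Gamma)}. \tag{1}
$$

The maximal sets of monomials available to one server, called *tiles*, can overlap. The refinement in [1, Theorem 2] removes the overlap by assigning each monomial to one tile. The following example shows that keeping the overlap can save servers.

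**Example 1.** Let $L=2$, $\Gamma=1$ and $P=\Lambda=\Delta=2$, and let $W_1,W_2$ be the subfunction outputs. User $k$ wants $\alpha_k+\beta_kW_1+\gamma_kW_2$, and the tiles are $\{1,W_1\}$ and $\{1,W_2\}$. Bound (1) gives $2K$ servers. Assigning the constant monomial to one tile gives $3K/2$. Coding within each tile by the method of [3] lowers this to about $7K/6$.

Instead, let server $j\in\{0,\dots,K\}$ send $W_1+c_j$ for even $j$ and $W_2+c_j$ for odd $j$. User $k$ hears servers $k-1$ and $k$, and weights their signals by $\beta_k$ and $\gamma_k$ in the appropriate order. If all these weights are nonzero, we can choose $c_1,c_2,\dots$ in turn so that each user obtains the correct constant term. Thus $K+1$ servers suffice.

In general, many shared monomials must be handled at once, and the demands may be degenerate. We resolve both difficulties and prove a matching converse.

### A. Related Works

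The construction in [1] extends the tessellation scheme of Khalesi and Elia [2] for linearly separable functions. For that model, Namboodiri, Peter, Malak and Elia [3] improved on tessellation by a nullspace construction. They also showed, by counting degrees of freedom, that over the reals $N\ge Kn/(\Delta+m-1)$ when there are $n$ subfunctions and each server computes at most $m$ of them [3, Theorem 4].

Their task sets need not be tiles, but their scheme can be transposed and applied inside a tile. By [3, Theorem 1], $b$ monomials from one tile can then be served by $b\lceil K/(\Delta+b-1)\rceil$ servers. Combining this with the best assignment of monomials to tiles is the strongest baseline we know for the model of [1]. We compare against this baseline as well as against (1).

Our converse applies the count of [3] to every subset of monomials. The main work is to show that the resulting inequalities are asymptotically sufficient. Solving a factorization by successive linear steps, and certifying generic success at one point, are familiar techniques in distributed computing [4] and matrix completion [5]. The lifts and boundary termination that we use come from spatially coupled codes [6], including multi-dimensional ones [7].

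### B. Our Contributions

All results concern the single-shot linear model with fixed windows described in Section II.

- **Capacity for worst-case demands.** The optimal rate tends to $1/\tau$ as $K\to\infty$ (Theorem 1). No rank condition on the demands is needed, and neither homogeneity nor divisibility of the parameters is assumed.
- **A finite-size bound.** For almost every demand, the optimal number of servers is within an additive constant of $\tau K$. It equals $\tau K$ when $K$ is divisible by a suitable integer.
- **A closed form.** Theorem 2 evaluates $\tau$ in the setting of (1).
- **Strict improvement.** If $\Delta\ge2$ and some tiles overlap, the capacity exceeds the rate of the baseline above for every assignment (Proposition 1). In Example 2, the gain over (1) is unbounded, and a lower bound on the gain over the baseline approaches two.

**Notations.** We write $[n]=\{1,\dots,n\}$. The submatrix of $\mathbf F$ with rows $Y$ and columns $S$ is $\mathbf F(Y,S)$, and a colon selects all rows. "Almost every" refers to Lebesgue measure. We set $0^0=1$, and for $b\ge1$ we put

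$$
g(b)=\frac{b}{\Delta+b-1}.
$$

## II. System Model

Fix integers $1\le\Gamma\le L$, $\Delta\ge1$ and $P_1,\dots,P_L\ge1$. The basis subfunctions have real outputs $W_1,\dots,W_L$. We index monomials by their exponents, whereas [1] uses the exponent plus one.

*a) Demand Phase.* Let $\mathcal U$ be the set of integer vectors $p$ with $0\le p_\ell<P_\ell$ and at most $\Gamma$ nonzero coordinates. We identify $p$ with the monomial $W^p=\prod_\ell W_\ell^{p_\ell}$. User $k$ requests $\sum_{p\in\mathcal U}c_{k,p}W^p$. The coordinator learns the coefficients before assigning tasks and links.

*b) Non-Linear Computing Phase.* For each $\ell$, a family of nonempty subsets of $\{0,\dots,P_\ell-1\}$, called *windows*, is fixed. Every positive exponent lies in exactly one window. A server selects at most $\Gamma$ indices $\ell$ and one window $I_\ell$ for each. With $I_\ell=\{0\}$ for the other indices, it may evaluate the monomials in the *box* $\prod_\ell I_\ell$.

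This includes the following two families from [1], each truncated at $P_\ell-1$:

- The *aligned windows* $\{j\Lambda_\ell,\dots,(j+1)\Lambda_\ell-1\}$, $j\ge0$, give the tiles counted in (1).
- The *closed windows* $\{0\}\cup\{j\Lambda_\ell+1,\dots,(j+1)\Lambda_\ell\}$, $j\ge0$, give the tile closures of [1, Example 4].

Windows at arbitrary positions are discussed in Remark 2.

*c) Communication Phase.* Each server sends one linear combination of its monomials to at most $\Delta$ users. Each user must recover its polynomial exactly as a linear combination of the signals it receives.

## III. Problem Formulation in Tensor Form

As in [1], lossless recovery means $\bar{\mathcal F}=\bar{\mathcal E}\times_1\mathbf D$, where $\bar{\mathcal F}$, $\bar{\mathcal E}$ and $\mathbf D$ hold the demand, encoding and decoding coefficients. Unfolding along the first mode and keeping the columns in $\mathcal U$ gives

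$$
\mathbf F=\mathbf D\mathbf E,\qquad \mathbf F\in\mathbb R^{K\times\mathcal U},\quad \mathbf D\in\mathbb R^{K\times N},\quad \mathbf E\in\mathbb R^{N\times\mathcal U}. \tag{2}
$$

**Definition 1.** A *tile* is a box that is maximal under inclusion. Let $\mathcal B$ be the set of tiles, and let $m=\max_{B\in\mathcal B}|B|$. A monomial is *private* if it lies in exactly one tile, and *shared* otherwise. Let $A_B$ be the set of private monomials of $B$, and let $a_B=|A_B|$.

The tiles cover $\mathcal U$. In (2), each column of $\mathbf D$ must have at most $\Delta$ nonzero entries, and each row of $\mathbf E$ must be supported in a tile. Let $N(\mathbf F)$ be the least possible $N$. Define the worst-case number of servers and the *capacity* by

$$
N^*(K)=\max_{\mathbf F}N(\mathbf F),\qquad R^*=\sup_K\frac K{N^*(K)}.
$$

**Lemma 1.** Every tile has a private monomial.

*Proof.* For $B=\prod_\ell I_\ell$, put $p_\ell=\max I_\ell$. Suppose that a tile $B'=\prod_\ell I'_\ell$ contains $p$. If $p_\ell>0$, then $I'_\ell=I_\ell$, since only one window contains $p_\ell$. If $p_\ell=0$, then $I_\ell=\{0\}\subseteq I'_\ell$. Hence $B\subseteq B'$, and maximality gives $B=B'$. ∎

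## IV. Main Results

Section IV-A characterizes the capacity by a linear program. Section IV-B solves the program for homogeneous parameters and compares its value with earlier schemes.

### A. Optimal System Rate

Let $\tau$ be the minimum of $\sum_{B\in\mathcal B}x_B$ over all $x\ge0$ satisfying

$$
\sum_{B:\,B\cap S\ne\emptyset}x_B\big(\Delta-1+|B\cap S|\big)\ \ge\ |S|\qquad\text{for every }S\subseteq\mathcal U. \tag{3}
$$

The variable $x_B$ represents the number of servers per user that work on tile $B$.

**Theorem 1.** Fix $L,\Gamma,\Delta,\{P_\ell\}$ and the windows, as in Section II.

(a) For every $K$ and almost every $\mathbf F$,
$$
\tau K\le N(\mathbf F)\le\tau K+2m|\mathcal B|.
$$
There is an integer $K_0\ge1$ such that $N(\mathbf F)=\tau K$ for almost every $\mathbf F$ whenever $K_0\mid K$.

(b) As $K\to\infty$,
$$
\tau K\le N^*(K)\le\tau K+o(K).
$$
In particular, $R^*=\lim_{K\to\infty}K/N^*(K)=1/\tau$.

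*Proof.* Part I proves the lower bounds. Part II turns a solution of (3) into a network. Parts III and IV choose coefficients on lifts of this network, first for almost every demand and then for every demand.

#### Part I (Converse)

Fix a tile and a set of at most $\Delta$ users for each server. Let $n_B$ be the number of servers with tile $B$, and fix $S\subseteq\mathcal U$.

A server contributes to $\mathbf F(:,S)$ only if its tile $B$ meets $S$. Its contribution has the form $\mathbf d\mathbf e^{\mathsf T}$. After rescaling, we may assume that one entry of $\mathbf d$ equals $1$, which leaves at most $\Delta-1+|B\cap S|$ parameters.

Suppose that $x_B=n_B/K$ violates (3) at $S$. Then the attainable matrices $\mathbf F(:,S)$ lie in finitely many polynomial images of spaces of dimension less than $K|S|$. These images have measure zero.

There are only countably many choices of $N$, tiles and user sets. Hence, for almost every $\mathbf F$, every factorization (2) gives a feasible point of (3). Thus $N(\mathbf F)\ge\tau K$ almost everywhere, and $N^*(K)\ge\tau K$.

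#### Part II (The Template and Its Lifts)

The program has integer data, and the all-ones vector is feasible. Fix a rational optimal solution $x$.

We have $x_B\le1$ for every $B$. Indeed, lowering a larger $x_B$ to $1$ preserves (3): tile $B$ still contributes at least $|B\cap S|$, and the other tiles contribute at least $|S\setminus B|$ by the constraint for $S\setminus B$.

Fix an integer $J\ge1$, and put

$$
n_B=\lceil Jx_B\rceil\le J,\qquad n_p=\min\Big(J,\sum_{B\ni p}n_B\Big).
$$

Applying (3) to a single private monomial gives $J\le\Delta n_B$. For $k\in[J]$, call the entry $(k,p)$ *early* if $k\le n_p$, and *late* otherwise. We also say that $k$ is early or late for $p$. Early entries of (2) will be satisfied by choosing encoding coefficients, and late entries by choosing decoding coefficients.

**Lemma 2.** There is a bipartite multigraph, called the *template*, with users $[J]$ and servers $(B,i)$ for $B\in\mathcal B$ and $i\in\mathbb Z/n_B\mathbb Z$, in which every server has degree at most $\Delta$. Its links are as follows.

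1. For each $B$ and each $k\le n_B$, a *root link* joins $k$ to $(B,k)$.
2. For each late entry $(k,p)$, one link *labelled* $p$ joins $k$ to a server whose tile contains $p$.

Moreover, for all $k$ and $B$, one of these links, called *primary*, joins $k$ to $(B,k\bmod n_B)$. It is the root link if $k\le n_B$, and otherwise its label lies in $A_B$.

*Proof.* We first assign each late entry $(k,p)$ to a tile containing $p$, so that tile $B$ receives at most $(\Delta-1)n_B$ entries. Consider any set of late entries, and let $S$ be the set of monomials occurring in it. Each $p\in S$ has $n_p<J$, so the set has size at most

$$
\sum_{p\in S}(J-n_p)=J|S|-\sum_Bn_B|B\cap S|\le(\Delta-1)\sum_{B:\,B\cap S\ne\emptyset}n_B
$$

by (3). Hall's theorem (see the Appendix), applied with $(\Delta-1)n_B$ copies of each tile $B$, gives the assignment. Including root links, tile $B$ must now carry at most $\Delta n_B$ links.

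Fix $p_B\in A_B$. For $k>n_B$, the entry $(k,p_B)$ is late and is necessarily assigned to $B$. Attach its link to $(B,k\bmod n_B)$. Together with the root links, this puts at most $\lceil J/n_B\rceil\le\Delta$ links on each server. Distribute the remaining links of $B$ arbitrarily over the unused capacity of its servers. ∎

The template has two further properties.

**(T1)** If $k\le n_B$, then $k$ is early for every $p\in B$, because $n_p\ge n_B$. So the root link is the only link from $k$ to a server of $B$, and root links never contribute to late entries.

**(T2)** For each $p$, every user early for $p$ can be given a primary link into a tile containing $p$, so that these links end at distinct servers. We call them the *$p$-pivots*. To construct them, split $[n_p]$ into consecutive intervals, one of length at most $n_B$ for each $B\ni p$. Users in the interval of $B$ take their primary links into $B$. Their residues modulo $n_B$ are distinct.

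**Definition 2.** Let $Z,Z'$ be finite subsets of an abelian group. Give each template link $e$ a *shift* $\omega(e)$ with $Z+\omega(e)\subseteq Z'$, using distinct shifts on parallel links. The *lift* has users $(k,z)$ for $z\in Z$, and servers $(s,z')$ for $z'\in Z'$. A template link $e$ from $k$ to $s$ gives a link from $(k,z)$ to $(s,z+\omega(e))$ for each $z\in Z$. We call $k$ the *type* of $(k,z)$.

A lift inherits tiles, labels, and the notions of early, late, root, primary and pivot. It has no parallel links, and it satisfies (T1) and (T2). Each server has at most $\Delta$ links, of which at most one is a root link.

On a lift, we require $\mathbf D$ to vanish off the links and to equal $1$ on root links. Each row of $\mathbf E$ must vanish outside the tile of its server. We then perform the following two steps for $k=1,\dots,J$ in order.

- **Row step.** For each user $u$ of type $k$, let $\mathcal L_u=\{p:n_p<k\}$. Choose the row vector $\mathbf d_u$ of coefficients on its labelled links so that
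$$
\mathbf d_u\mathbf M_u=\mathbf F(u,\mathcal L_u). \tag{4}
$$
Here $\mathbf M_u$ is the square matrix whose $(p',p)$ entry is $\mathbf E(s,p)$, where $s$ is the end of the link of $u$ labelled $p'$.

- **Column step.** For each $p$ with $n_p=k$, choose column $p$ of $\mathbf E$ so that
$$
\sum_s\mathbf D(u,s)\mathbf E(s,p)=\mathbf F(u,p)\qquad\text{for all users }u\text{ early for }p. \tag{5}
$$

Each step is a linear system whose coefficients are already known. By (T1), equation (4) gives exactly the late entries of (2). So if all steps are solvable, then $\mathbf F=\mathbf D\mathbf E$.

#### Part III (Construction of $\mathbf D,\mathbf E$ for Almost Every Demand)

Take $Z=Z'=\mathbb Z/m\mathbb Z$. A template user has at most $m$ links into any tile, so suitable shifts exist. Set $\mathbf E(s,p)=0$ unless $s$ is the end of a $p$-pivot. This makes (5) a square system. If some user is late for $p$, then $n_p=\sum_{B\ni p}n_B$, so every server whose tile contains $p$ is the end of a $p$-pivot. Hence the added zeros do not affect any $\mathbf M_u$.

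Temporarily regard all permitted entries of $\mathbf D$ and $\mathbf E$, including the root coefficients, as independent indeterminates. The entries of each coefficient matrix in (4) and (5) are zeros or distinct indeterminates. Each matrix has a zero-free diagonal, supplied by the labels or by the pivots. Its determinant is therefore a nonzero polynomial.

Choose nonzero real values at which none of these determinants vanishes. Rescale the columns of $\mathbf D$, and inversely the rows of $\mathbf E$, so that all root coefficients equal $1$. The determinants remain nonzero. Call the result $(\mathbf D_0,\mathbf E_0)$, and put $\mathbf F_0=\mathbf D_0\mathbf E_0$.

By induction over the steps and Cramer's rule, each computed coefficient is a rational function of $\mathbf F$ that is defined at $\mathbf F_0$ and agrees there with $(\mathbf D_0,\mathbf E_0)$. Every determinant encountered is thus a rational function that is nonzero at $\mathbf F_0$. So the procedure succeeds for almost every demand with $mJ$ users.

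Take $J=\lceil K/m\rceil$. By Fubini's theorem, almost every demand with $K$ users extends to a successful demand with $mJ$ users. Since $\tau\le|\mathcal B|$, the number of servers is

$$
m\sum_Bn_B\le\tau mJ+m|\mathcal B|\le\tau K+2m|\mathcal B|.
$$

Let $K_0$ be $m$ times a common denominator of the $x_B$. If $K_0\mid K$, no rounding occurs and the count is $\tau K$. This proves (a).

#### Part IV (Construction of $\mathbf D,\mathbf E$ for Every Demand)

Fix $J$ so that every $Jx_B$ is an integer. The template then has $\tau J$ servers.

*Step 1: Reducing to regular demands.* A family of at least $a$ vectors in $\mathbb R^a$ is *in general position* if any $a$ of them are linearly independent. Call a demand with at least $m$ users *regular* if, for every $B$, the rows of $\mathbf F(:,A_B)$ are in general position. No condition is placed on the shared columns or on relations between different tiles.

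**Lemma 3.** Let $K_1\ge m$. If $N(\mathbf F)\le N_1$ for every regular demand with $K_1$ users, then $\limsup_{K\to\infty}N^*(K)/K\le N_1/K_1$.

*Proof.* Take any demand. Colour each set $Y$ of at most $m$ users by the vector $(\operatorname{rank}\mathbf F(Y,A_B))_{B\in\mathcal B}$. Apply Ramsey's theorem successively for $|Y|=1,\dots,m$. It gives an integer $K_2$, independent of the demand, such that any $K_2$ users contain a group of $K_1$ users on which the colour depends only on $|Y|$. Remove such groups until fewer than $K_2$ users remain. Each remaining user can be served by $|\mathcal B|$ servers.

It suffices to show that each group needs at most $N_1$ servers. Let $\mathbf F$ now denote the demand of one group. Fix $B$, and let $r=\operatorname{rank}\mathbf F(:,A_B)$. Some $r$ rows of this block are independent, so any $r$ rows are.

Choose $r$ columns spanning its column space, and append $a_B-r$ columns of indeterminates. Every $a_B\times a_B$ minor is a nonzero polynomial, because its first $r$ columns are independent. Choose values making all these minors nonzero, and call the resulting block $\mathbf F'(:,A_B)$. Then $\mathbf F(:,A_B)=\mathbf F'(:,A_B)\mathbf T_B$ for some matrix $\mathbf T_B$.

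Doing this for every $B$, and keeping the shared columns, gives a regular demand $\mathbf F'$. Factor it as $\mathbf D\mathbf E'$ with at most $N_1$ servers. Replace each $\mathbf E'(:,A_B)$ by $\mathbf E'(:,A_B)\mathbf T_B$. Only servers of $B$ have nonzero entries in these columns, so the support constraints are preserved. The product is now $\mathbf F$. ∎

*Step 2: Designing a lattice lift.* Number the links of each template user $0,1,\dots$. Write $\nu(e)$ for the number of $e$, and let $w\ge1$ bound these numbers. For each shared $p$ and each template user early for $p$, choose a primary link into a tile that contains $p$ and differs from the tile of the user's $p$-pivot. Call this link the user's *$p$-companion*.

We lift over $\mathbb Z^d$, where $d$ is one plus twice the number of shared monomials. Take $Z=[Q]^d$ and $Z'=[Q+w]^d$, with $Q\ge m$. The first coordinate of $\omega(e)$ is $\nu(e)$, which separates parallel links. Each shared $p$ has two further coordinates, its *height* and *offset*. In these two coordinates, a link $e$ of user $k$ has shift

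$$
\begin{cases}
(1,0)&\text{if }k\text{ is early for }p\text{ and }e\text{ is its }p\text{-pivot},\\
(0,1)&\text{if }k\text{ is early for }p\text{ and }e\text{ is its }p\text{-companion},\\
(0,0)&\text{if }k\text{ is early for }p\text{ and }e\text{ is any other link},\\
(0,\nu(e))&\text{if }k\text{ is late for }p.
\end{cases}
$$

The next lemma shows that the column step for $p$ is solvable and leaves complete freedom in the entries seen by any one late user.

**Lemma 4.** Let $p$ be shared. Suppose that the rows of $\mathbf D$ for the users early for $p$ are fixed, with nonzero coefficients on all primary links. Then the solutions of (5) form a nonempty affine space $\mathcal X_p$. If $v$ is late for $p$, and $\mathcal T$ is the set of its neighbours whose tiles contain $p$, then the coordinate projection $\mathcal X_p\to\mathbb R^{\mathcal T}$ is onto.

*Proof.* Heights, offsets, pivots and companions refer to $p$, and we consider only servers whose tiles contain $p$. The servers in $\mathcal T$ have a common height and distinct offsets. Let $\mathcal T$ be any set with this property, possibly empty. We show that no linear combination of the coefficient rows of (5), with multipliers not all zero, vanishes outside $\mathcal T$. Then those rows and the unit vectors indexed by $\mathcal T$ are jointly independent, which proves both assertions.

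Suppose that such a combination exists. Let $Y_i$ be the set of users of height $i$ with nonzero multiplier. A server of height $i$ receives contributions only from non-pivot links of $Y_i$ and from at most one pivot of $Y_{i-1}$.

Let $h$ be the largest index with $Y_h\ne\emptyset$. The combination is nonzero at the end of each pivot of $Y_h$, so these ends belong to $\mathcal T$. Hence $\mathcal T$ has height $h+1$. Pivots preserve offsets and have distinct ends, so the users of $Y_h$ have distinct offsets. In particular, the following statement holds for $i=h$:

$$
Y_i\text{ is nonempty and has a unique user of largest offset.} \tag{6}
$$

Assume (6) for some $i\le h$. Let $u$ be that user and $o$ its offset. Its companion ends at a server $s$ of height $i$ and offset $o+1$. Every other non-pivot link of $Y_i$ ends at offset at most $o$.

The combination vanishes at all servers of height $i$, since none lies in $\mathcal T$. The nonzero contribution of $u$ at $s$ must therefore be cancelled by the pivot of a user $u'\in Y_{i-1}$. This user has offset $o+1$.

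The pivot of any other user in $Y_{i-1}$ ends at a server different from $s$. Its contribution must be cancelled by non-pivot links of $Y_i$, so that user has offset at most $o$. This proves (6) for $i-1$.

Thus $Y_i$ is nonempty for every $i\le h$, which is impossible in a finite lift. ∎

*Step 3: Filling the private columns.* Let $\mathbf F$ be a regular demand on the $JQ^d$ users of the lift. If a server $s$ of tile $B$ has a root link from $u$, set

$$
\mathbf E(s,A_B)=\mathbf F(u,A_B).
$$

By (T1), this satisfies (5) for all private monomials.

Some boundary servers have no root link. Choose their vectors $\mathbf E(s,A_B)$ one at a time, so that these vectors and all rows of $\mathbf F(:,A_B)$ remain in general position. Each choice needs only to avoid finitely many proper subspaces.

Let $u$ have type greater than $n_B$. Its links labelled by $A_B$ end at $a_B$ distinct servers of $B$. No user has root links to two of these servers, and $u$ has a root link to none of them. Hence

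$$
\text{their }a_B\text{ vectors }\mathbf E(s,A_B)\text{, together with }\mathbf F(u,A_B)\text{, are in general position.} \tag{7}
$$

*Step 4: Filling the shared columns and decoding.* For each user $u$, define its *test polynomials* to be

- $\det\mathbf M_u$, which is $1$ if $\mathcal L_u$ is empty, and
- for each private $p\in\mathcal L_u$, the determinant obtained from $\mathbf M_u$ by replacing row $p$ with $\mathbf F(u,\mathcal L_u)$.

The variables are the permitted entries of $\mathbf E$ in the shared columns of $\mathbf M_u$.

Each test polynomial is nonzero. To see this, suppose that $\mathcal L_u$ has $j$ shared monomials. Set the $j$ corresponding diagonal entries equal to $t$, and all other variables to zero. The coefficient of $t^j$ is the principal minor on the private monomials. This minor is block diagonal, with blocks indexed by tiles, except possibly for the one replaced row. It therefore equals the product of its diagonal block determinants, each of which is nonzero by (7).

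Now run the row steps and the shared column steps in the order of Part II. We maintain the invariant that every test polynomial remains nonzero after substituting the columns chosen so far.

At the row step of $u$, all columns in $\mathcal L_u$ have been chosen, so its test polynomials are nonzero numbers. By Cramer's rule, (4) has a solution with nonzero coefficients on all privately labelled links. Root coefficients equal $1$, so all primary links of $u$ have nonzero coefficients.

Lemma 4 therefore applies at the column step of a shared $p$. Only test polynomials of users late for $p$ involve this column. Expand each of them in the variables of the other unchosen columns, and select one nonzero coefficient. This coefficient is a polynomial in the entries $\mathbf E(s,p)$ at the neighbours of a single late user. By the surjectivity in Lemma 4, it does not vanish identically on $\mathcal X_p$. Finitely many nonzero polynomial functions on a real affine space are simultaneously nonzero at some point. Choosing such a point as column $p$ satisfies (5) and preserves the invariant.

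*Step 5: Counting the servers.* We have served every regular demand with $JQ^d$ users by $\tau J(Q+w)^d$ servers. Lemma 3 gives

$$
\limsup_{K\to\infty}\frac{N^*(K)}K\le\tau\Big(1+\frac wQ\Big)^d.
$$

Neither $w$ nor $d$ depends on $Q$. Letting $Q\to\infty$ and using Part I proves (b), and completes the proof of Theorem 1. ∎

**Remark 1 (When shared monomials cost nothing).** If $\sum_{B\ni p}g(a_B)\ge1$ for every shared $p$, then

$$
\tau=\sum_Bg(a_B).
$$

Indeed, taking $S=A_B$ in (3) forces $x_B\ge g(a_B)$. Conversely, put $x_B=g(a_B)$. The inequalities $g(a_B)(\Delta-1+|A_B\cap S|)\ge|A_B\cap S|$ account for the private monomials of $S$. Each shared $p\in S$ adds $\sum_{B\ni p}g(a_B)\ge1$ to the left side of (3).

### B. Closed-Form Rate for Homogeneous Systems

**Theorem 2.** Let $P_\ell=P\ge2$ and $\Lambda_\ell=\Lambda$ for all $\ell$. For aligned windows with $\Lambda\ge2$ and $\Lambda\mid P$, the capacity is $1/\tau$, where

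$$
\tau=\sum_{\eta=0}^{\Gamma}\binom L\eta\Big(\frac P\Lambda-1\Big)^{\eta}
\max_{0\le j\le\Gamma-\eta}
\frac{\Lambda^\eta\sum_{i=j}^{\Gamma-\eta}\binom{L-\eta}{i}(\Lambda-1)^i}
{\Delta-1+\Lambda^\eta\sum_{i=j}^{\Gamma-\eta}\binom{\Gamma-\eta}{i}(\Lambda-1)^i}. \tag{8}
$$

For aligned windows with $\Lambda=1$, we have $\tau=|\mathcal U|/\Delta$. For closed windows with $\Lambda\mid(P-1)$,

$$
\tau=\max_{0\le j\le\Gamma}\frac{\sum_{i=j}^{\Gamma}\binom Li(P-1)^i}{\Delta-1+\sum_{i=j}^{\Gamma}\binom\Gamma i\Lambda^i}. \tag{9}
$$

*Proof.* We first solve (3) for a symmetric family of tiles, and then identify such families.

*Step 1: Symmetric families.* Suppose that the monomials are split into levels $0,\dots,r$, with $\mu_i$ monomials in level $i$. Assume that every tile contains $t_i\ge1$ monomials of level $i$, that all monomials of one level lie in equally many tiles, and that $\mu_i/t_i$ is nondecreasing. We claim that the program has value

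$$
X=\max_{0\le j\le r}\frac{\sum_{i\ge j}\mu_i}{\Delta-1+\sum_{i\ge j}t_i}. \tag{10}
$$

Taking $S$ to be the union of the levels $i\ge j$ proves the lower bound.

For the upper bound, put $x_B=X/|\mathcal B|$. By double counting, a monomial $p$ of level $i$ has $c_p:=\sum_{B\ni p}x_B=Xt_i/\mu_i$. Define its deficit as $\delta_p=\max(0,1-c_p)$. The levels with positive deficit, if there are any, form a final segment $i\ge j$. Hence the total deficit is zero or equals

$$
\sum_{i\ge j}(\mu_i-Xt_i)\le(\Delta-1)X.
$$

Divide each $\delta_p$ equally among the tiles containing $p$. All tiles receive the same total, which is therefore at most $(\Delta-1)x_B$. For any $S$, it follows that

$$
|S|\le\sum_{p\in S}(c_p+\delta_p)\le\sum_Bx_B|B\cap S|+\sum_{B:\,B\cap S\ne\emptyset}(\Delta-1)x_B.
$$

This is (3), and (10) follows.

*Step 2: Aligned windows.* For $\Lambda=1$ the tiles are singletons, and $x_B=1/\Delta$ is optimal. Let $\Lambda\ge2$, and group the monomials into classes by the vector $(\lfloor p_\ell/\Lambda\rfloor)_\ell$. Each tile lies in one class, so the program splits into independent programs for the classes.

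There are $\binom L\eta(P/\Lambda-1)^\eta$ classes whose vector has $\eta$ nonzero coordinates. In such a class, a tile is specified by choosing $\Gamma-\eta$ of the other $L-\eta$ coordinates. Define the level of a monomial as the number of positive exponents among those $L-\eta$ coordinates. For $0\le i\le\Gamma-\eta$,

$$
\mu_i=\Lambda^\eta\binom{L-\eta}i(\Lambda-1)^i,\qquad t_i=\Lambda^\eta\binom{\Gamma-\eta}i(\Lambda-1)^i.
$$

Each monomial of level $i$ lies in $\binom{L-\eta-i}{\Gamma-\eta-i}$ tiles, and $\mu_i/t_i$ is nondecreasing because $L\ge\Gamma$. Summing (10) over the classes gives (8).

*Step 3: Closed windows.* Let the level be the number of positive exponents. Then $\mu_i=\binom Li(P-1)^i$ and $t_i=\binom\Gamma i\Lambda^i$, and their ratio is nondecreasing. Each monomial of level $i$ lies in $\binom{L-i}{\Gamma-i}((P-1)/\Lambda)^{\Gamma-i}$ tiles. Now (10) gives (9). ∎

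We next compare $\tau$ with earlier schemes. An *assignment* is a partition of $\mathcal U$ into sets $C_B\subseteq B$. Put $b_B=|C_B|$, which is positive by Lemma 1. The bound of [1, Theorem 2] is $\sum_B\min(\Delta,b_B)/\Delta$ servers per user. The baseline obtained from [3] uses $\sum_Bg(b_B)$ servers per user as $K\to\infty$. Part I, applied with the sets $C_B$ as tiles, shows that no scheme confined to this assignment uses fewer in the worst case.

**Proposition 1.** For every assignment,

$$
\tau\le\sum_Bg(b_B)\le\frac1\Delta\sum_B\min(\Delta,b_B). \tag{11}
$$

The first inequality is strict if $\Delta\ge2$ and some monomial is shared. For homogeneous aligned windows with $\Lambda\mid P$,

$$
\frac{|\mathcal U|}{\Delta+\Lambda^\Gamma-1}\le\tau\le\frac{\binom L\Gamma P^\Gamma}{\Delta+\Lambda^\Gamma-1}. \tag{12}
$$

In particular, $\tau K$ is strictly below the right side of (1) whenever $\Delta,\Lambda\ge2$.

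*Proof.* Put $x_B=g(b_B)$. If $B$ meets $S$, then

$$
g(b_B)(\Delta-1+|B\cap S|)\ge g(b_B)(\Delta-1+|C_B\cap S|)\ge|C_B\cap S|.
$$

Summing over these tiles proves that $x$ is feasible. Since $g(b)\le\min(1,b/\Delta)$, we obtain (11).

For $\Delta\ge2$, equality throughout the display requires $B\cap S=C_B$. Let $p\in C_{B_1}$ also lie in a tile $B_2\ne B_1$. If a tight constraint involved $x_{B_1}$, its set $S$ would contain $C_{B_1}$, and hence $p$. But then $B_2$ meets $S$ outside $C_{B_2}$, so the constraint is strict. Thus $x_{B_1}$ occurs in no tight constraint and can be decreased.

The lower bound in (12) is (3) with $S=\mathcal U$. The upper bound follows from (11), since there are at most $\binom L\Gamma(P/\Lambda)^\Gamma$ tiles and $g(b_B)\le g(\Lambda^\Gamma)$. ∎

For homogeneous aligned windows with $\Lambda\ge2$ and $\Gamma<L$, the constant monomial is shared. So the improvement over the baseline is strict for every $\Delta\ge2$.

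**Example 2.** Take aligned windows with $P=\Lambda=2$ and $L=\Gamma+\Delta-1$. Each tile has one private monomial, and each shared monomial lies in at least $\Delta$ tiles. Remark 1 gives $\tau=\binom L\Gamma/\Delta$. For $\Delta\le2^\Gamma$, bound (1) is larger than $\tau K$ by the factor $\Delta$.

Now take any assignment, and let $y_B\le\Gamma$ count the monomials of degree $\Gamma-1$ in $C_B$. Then $\sum_By_B=\binom L{\Gamma-1}=\Gamma\tau$. Since $g$ is nondecreasing and concave,

$$
\sum_Bg(b_B)\ge\sum_B\Big(g(1)+\frac{y_B}\Gamma\big(g(\Gamma+1)-g(1)\big)\Big)
=\tau\Big(1+\frac{\Gamma+1}{\Gamma+\Delta}-\frac1\Delta\Big).
$$

The last factor tends to $2$ as $\Delta\to\infty$ and $\Gamma/\Delta\to\infty$.

**Remark 2 (Windows at arbitrary positions).** The multiplication cost in [1] is also expressed as the width of a range of exponents. This suggests allowing any $\Lambda$ consecutive exponents as a window. Our aligned schemes remain valid in that model. A server still uses at most $\Lambda^\Gamma$ monomials, so the left side of (12) remains a lower bound on the number of servers per user, by [3, Theorem 4]. Since $|\mathcal U|\ge\binom L\Gamma(P-1)^\Gamma$, the rate given by (8) is within a factor $(P/(P-1))^\Gamma$ of the capacity of that model. It equals that capacity when $\Gamma=L$.

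## V. Numerical Comparison

The table lists servers per user as $K\to\infty$, for aligned windows. The two assignment columns minimize the respective sums in (11). Both sums are concave in $(b_B)$, and the convex hull of the possible vectors $(b_B)$ is a Minkowski sum of simplices. It therefore suffices to check its vertices, which arise by ordering the tiles and giving each monomial to the first tile containing it.

| $(L,\Gamma,P,\Lambda,\Delta)$ | Bound (1) | Best assignment, coded as in [1] | Best assignment, coded as in [3] | Optimum $\tau$ | Converse of [3] |
|---|---|---|---|---|---|
| $(2,1,2,2,2)$ | 2 | 1.5 | 1.167 | **1** | 1 |
| $(4,2,2,2,3)$ | 6 | 3.333 | 2.6 | **2** | 1.833 |
| $(3,2,6,3,6)$ | 12 | 11.667 | 7.126 | **6.586** | 6.5 |

In the last row, (8) gives $\tau=18/13+36/11+27/14$.

Example 4 of [1] uses the parameters of the last row with closed windows, and obtains 11 servers per user. There, each pair of subfunctions gives four tiles, with $9,6,6,4$ private monomials. Every shared monomial lies in at least four tiles, and $4g(4)>1$. Remark 1 gives the limiting optimum $\tau=3(9/14+12/11+4/9)\approx6.535$.

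## VI. Discussion and Conclusions

For fixed exponent windows, we have determined the capacity of the single-shot lossless problem posed in [1]. It is governed by one parameter count for each set of monomials, and degenerate demands require asymptotically no more servers than generic ones. When $\Delta\ge2$ and tiles overlap, attaining it requires servers of different tiles to contribute to the same monomial.

These results concern large numbers of users, and they need not improve on (1) for small $K$. The $o(K)$ term in Theorem 1(b) comes from a lattice boundary and Ramsey's theorem, and we do not know whether it can be replaced by $O(1)$. We also leave open the exact capacity with arbitrarily positioned windows, and with several transmissions per server.

## Appendix: Two Classical Results

**Hall's theorem [8].** A finite bipartite graph has a matching covering its left side if and only if every set of left vertices has at least as many neighbours as elements.

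**Ramsey's theorem [9].** For all positive integers $j,c,n$, there is an integer $n'$ with the following property. Whenever the $j$-element subsets of an $n'$-element set are coloured with $c$ colours, some $n$-element subset has all its $j$-element subsets of one colour.
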